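# Convergence of the local Jacobian smoothing method is undecidable for positive definite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask from which initial points the Jacobian smoothing method with unit steps converges, for the Kanzow–Kleinmichel functions $\varphi_\lambda$. For every rational $\lambda\in(0,4)$ and every rational geometric sequence of smoothing parameters tending to zero, we construct one Linear Complementarity Problem, with a symmetric positive definite matrix and real algebraic data, for which no algorithm decides this question for algebraic initial points. No computable function bounds the length of the convergent runs. The same holds for the undamped generalized Newton method, in particular with the Fischer–Burmeister function. For rational data and any sequence of parameters tending to zero, the question is PSPACE-hard and convergent runs can be exponentially long, even for sparse symmetric positive definite matrices of bounded condition number.

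**Keywords:** complementarity problem; Jacobian smoothing; generalized Newton method; domain of convergence; undecidability.

## Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the Nonlinear Complementarity Problem asks for a point with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$
When $F(x)=Mx+q$ we call it an LCP. If $M$ is symmetric and positive definite, its unique solution minimizes a strictly convex quadratic on the nonnegative orthant.

For $\lambda\in(0,4)$ and $\mu\ge0$, let
$$\varphi_{\lambda\mu}(a,b)=\sqrt{(a-b)^2+\lambda ab+(4-\lambda)\mu}-a-b,$$
and let $\Phi_{\lambda\mu}(x)$ have components $\varphi_{\lambda\mu}(x_i,F_i(x))$. The functions $\varphi_\lambda=\varphi_{\lambda0}$ are due to Kanzow and Kleinmichel [2], and $\varphi_2$ is the Fischer–Burmeister function. The zeros of $\Phi_\lambda=\Phi_{\lambda0}$ are the solutions of the problem. Jacobian smoothing methods [3, 4] compute their steps from
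$$\Phi'_{\lambda\mu_k}(x^k)\,s^k=-\Phi_\lambda(x^k).\tag{1}$$

Arenas, Martínez and Pérez [1] take unit steps in (1), with a prescribed sequence $\mu_k\to0$, and study this iteration near a solution. In their experiments, with $\mu_k=\mu_02^{-k}$ and $\mu_k=\mu_0100^{-k}$, the same initial point leads to convergence for some values of $\lambda$ and to divergence for others. They leave the choice of parameters and the global analysis for future work. A version with a line search was later given in [5]. The question raised by the experiments remains: for which problems, parameters and initial points does the iteration itself converge?

For the minimum function without smoothing, the analogous question has an effective answer on a positive definite LCP. The method can cycle [6], and its iteration count can grow under mesh refinement [7], but after the first step it has at most $2^n$ possible iterates. Questions about the outcome of some pivoting methods are PSPACE-complete [8, 9]. Newton basins can be undecidable for machines with arbitrary real inputs, for topological reasons [10], but this says nothing about inputs of finite length. We know of no earlier proof that convergence of a Newton-type method for complementarity problems is undecidable in Turing's sense.

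In this paper, we prove that no effective criterion exists for the iteration of [1].

- For every rational $\lambda\in(0,4)$ and every sequence $\mu_k=\mu_0\theta^k$ with rational $\mu_0\ge0$ and $\theta\in(0,1)$, there is a **single** symmetric positive definite LCP, with real algebraic data, for which convergence from a given algebraic point is undecidable (Theorem 4.6). This includes both ratios used in [1]. The case $\mu_0=0$ is the generalized Newton method.
- For rational data and an arbitrary sequence $\mu_k\to0$, the question is PSPACE-hard, even for sparse, well-conditioned symmetric positive definite matrices. Convergent runs can need exponentially many iterations (Theorem 3.6).

Both results concern unit steps in exact arithmetic.

Simulating machines by iterated maps is a classical technique [11], and storing counters as exponentially small deviations is an idea from the theory of sigmoidal networks [12]. Here the nonlinearity is imposed by the method, and we may choose only a positive definite affine map. We use two properties of the smoothed family. Its quadratic convergence turns each component into a sharp timer. Also, a component that passes very near the nondifferentiable point of $\varphi_\lambda$ amplifies small signals by a factor of order $\mu_k^{-1/2}$.

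Section 2 describes one row of (1). Section 3 simulates finite networks and proves the hardness result. Section 4 adds unbounded memory and proves undecidability. Section 5 contains final remarks.

## The smoothed family in one component

Fix $\lambda\in(0,4)$ and put $\kappa=4-\lambda$. The letter $C$ denotes positive constants that may change from line to line. We use the coordinates $u=a-b$, $v=a+b$.

**Definition 2.1.** Let $R_\mu=\sqrt{\kappa u^2+\lambda v^2+4\kappa\mu}$, so that $\varphi_{\lambda\mu}=R_\mu/2-v$. Put
$$W=2R_\mu-\lambda v,\qquad t_\mu(u,v)=\frac{\kappa u}{W},\qquad c_\mu(u,v)=\frac{R_0(R_\mu-R_0)}{W}.$$
If $R_\mu=0$, we put $t_\mu=c_\mu=0$, which corresponds to the generalized gradient $(-1,-1)$. For $r\in\mathbb R$ and $\sigma=\pm1$, put
$$h(r)=\frac{\kappa}{2\sqrt{\kappa+\lambda r^2}-\lambda r},\qquad h_\sigma(r)=\sigma h(\sigma r).$$

**Lemma 2.2.** *The equation $\nabla\varphi_{\lambda\mu}(a,b)^T(a^+-a,\,b^+-b)=-\varphi_\lambda(a,b)$ is equivalent to*
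$$v^+=t_\mu(u,v)\,u^++c_\mu(u,v).$$
*Moreover:*

*(a) $R_\mu/C\le W\le CR_\mu$, $|t_\mu|\le1$, $t_\mu$ has the sign of $u$, and $0\le c_\mu\le C\sqrt\mu$.*

*(b) For $\mu>0$, the functions $W$ and $c_\mu$ are $C$-Lipschitz in $(u,v)$, and $t_\mu$ is $C/\sqrt\mu$-Lipschitz.*

*(c) If $u\neq0$ has sign $\sigma$, then $t_0(u,ru)=h_\sigma(r)$. On compact sets where $u\ne0$, the functions $t_\mu-t_0$ and $c_\mu$ and their gradients are $O(\mu)$.*

*(d) For $\omega>0$, replacing $(u,v,\mu)$ by $(\omega u,\omega v,\omega^2\mu)$ preserves $t_\mu$ and multiplies $c_\mu$ by $\omega$.*

*(e) $\varphi_\lambda(a,b)\ge-\kappa a/2$.*

*Proof.* In the coordinates $(u,v)$ the gradient is $(\kappa u,-W)/(2R_\mu)$. The equation therefore reads $Wv^+=\kappa uu^++R_0(R_\mu-R_0)$.

We have $\lambda|v|\le\sqrt\lambda R_\mu$ and $R_\mu-R_0\le2\sqrt{\kappa\mu}$. The Cauchy–Schwarz inequality gives $\kappa|u|+\lambda|v|\le2R_0$. These inequalities prove (a) and (e).

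Part (b) follows from the quotient rule, because $R_0$ and $R_\mu$ are Lipschitz and $R_\mu\ge2\sqrt{\kappa\mu}$. Parts (c) and (d) follow by substitution and from smoothness in $(u,v,\mu)$ where $u\neq0$. □

We write $h^{\circ j}$ for the $j$-th iterate of $h$, and set
$$\Lambda_j=\max_{[-1,1]}(h^{\circ j})',\qquad \alpha_m=1-h^{\circ m}(-1),\qquad\beta_m=1-h^{\circ(m-1)}(0).$$

**Lemma 2.3.** *The function $h$ is positive, $h'>0$ on $(-\infty,1)$, $h(1)=1$, and $h^{\circ j}\to1$ uniformly on $[-1,1]$. Furthermore, $\Lambda_j^{1/j}\to0$, and $\alpha_m/\beta_m\to0$ faster than every power of $1/m$.*

*Proof.* Let $w=\sqrt{\kappa+\lambda r^2}$. Both $h'(r)>0$ and $h(r)>r$ are equivalent to $2r<w$, that is, to $r<1$. This proves the first sentence.

The identity $4w^2-(\kappa+\lambda r)^2=\kappa\lambda(1-r)^2$ shows that $1-h(1-e)=e^2\chi(e)$, with $\chi$ smooth and positive near $0$. In particular $h'(1)=0$, and the chain rule gives $\Lambda_j^{1/j}\to0$.

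Since $0<h(-1)<1$, we have $0<\alpha_m<\beta_m\to0$. The function $e^{1/2}\chi(e)$ increases for small $e>0$. Hence $\alpha_{m+1}/\beta_{m+1}\le(\alpha_m/\beta_m)^{3/2}$ for large $m$. □

## Algorithm and finite computations

The following is the algorithm of [1], except that we also allow $\mu_k=0$.

**Algorithm 3.1.** Choose $x^0$, $\lambda\in(0,4)$ and nonnegative numbers $\mu_k\to0$. For $k\ge0$, solve (1) and set $x^{k+1}=x^k+s^k$.

From now on $F(x)=Mx+q$. We call $M$ positive definite if $x^TMx>0$ for $x\ne0$, without assuming symmetry. Write $y^k=F(x^k)$, $u^k=x^k-y^k$ and $v^k=x^k+y^k$. By Lemma 2.2, $x^{k+1}$ is determined by
$$v_i^{k+1}=t_i^k\,u_i^{k+1}+c_i^k,\qquad\text{that is,}\qquad(1-t_i^k)x_i^{k+1}+(1+t_i^k)y_i^{k+1}=c_i^k,\tag{2}$$
where $t_i^k=t_{\mu_k}(u_i^k,v_i^k)$ and $c_i^k=c_{\mu_k}(u_i^k,v_i^k)$.

If $M$ is positive definite, system (2) is nonsingular for any $t_i^k\in[-1,1]$, because a solution of the homogeneous system has $x_i(Mx)_i\le0$ for all $i$. Thus the algorithm is well defined, and hypotheses H1–H3 of [1] hold.

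The next lemma lets us work with small parameters and nonsymmetric matrices.

**Lemma 3.2.** *(a) Let $D$ be a positive diagonal matrix. Under $\tilde x=Dx$, Algorithm 3.1 for $DF(D^{-1}\tilde x)$ becomes iteration (2) for $F$, with parameter $\mu_k/D_{ii}^2$ in row $i$.*

*(b) Let $M=P+\Sigma$ be positive definite, with $P$ symmetric and $\Sigma$ skew-symmetric. There is an affine map $\hat F$ on $\mathbb R^{2n}$, with the symmetric positive definite matrix*
$$\hat M=\begin{pmatrix}P-\Sigma P^{-1}\Sigma&\Sigma P^{-1}\\-P^{-1}\Sigma&P^{-1}\end{pmatrix},$$
*such that each run $x^k$ for $F$ gives the run $(x^k,F(x^k))$ for $\hat F$. Its residual consists of two copies of $\Phi_\lambda(x^k)$.*

*Proof.* Part (a) is Lemma 2.2(d). For (b), consider the relations
$$y_1=Px_1+\Sigma x_2+q,\qquad y_2=\Sigma x_1+Px_2+q,$$
and define $\hat F(x_1,y_2)=(y_1,x_2)$. Its matrix is $\hat M$. For $q=0$ we have $x_1^Ty_1+y_2^Tx_2=x_1^TPx_1+x_2^TPx_2$, so $\hat M$ is positive definite.

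Now $\hat F(x,F(x))=(F(x),x)$, and $\varphi_{\lambda\mu}$ is symmetric in its two arguments. Hence $(x^k,F(x^k))$ satisfies (2) for $\hat F$, with the stated residual. □

We now use a block of components as timers. For a large integer $m$, let $\delta=\sqrt{\alpha_m/\beta_m}$, and fix a rational $\epsilon$ between $\sqrt{\alpha_m\beta_m}$ and $2\sqrt{\alpha_m\beta_m}$. Suppose that on this block
$$y=\epsilon Y,\qquad Y=(I+S)x+\mathbf 1-z.\tag{3}$$
Here $S$ is skew-symmetric, $\|S\|_\infty\le\Delta m$ for a fixed $\Delta$, and $z$ is an input that may depend on the whole iterate.

Each component of the block has an *age*. At time $0$ it is given an age $a\in\{0,\dots,m\}$, and we require
$$v_i^0=t_i^{-1}u_i^0\quad\text{for some}\quad t_i^{-1}\in\big(h^{\circ a}(-1),\,h^{\circ a}(0)\big).\tag{4}$$
The superscript $-1$ is a time index, and we set $c_i^{-1}=0$. From time $k$ to time $k+1$, the age increases by one if $u_i^k>0$ and returns to $0$ otherwise.

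The components of age $m$ *fire*, and they form the set $\mathcal F_k$. We call iterate $k$ *clear* if $x_i^k\le-1/2$ on $\mathcal F_k$ and $|Y_j^k|\ge m^{-2}$ off $\mathcal F_k$.

**Lemma 3.3.** *Let $m$ be sufficiently large and then $\sup_k\mu_k$ sufficiently small, independently of the dimension. Suppose that the iterates before $k$ are clear and that $S$ vanishes on $\mathcal F_k\times\mathcal F_k$.*

*(a) At time $k$, for $i\in\mathcal F_k$ and $j\notin\mathcal F_k$,*
$$x_i=-1+z_i,\qquad x_j=0,\qquad Y_j=1-z_j-\sum_{i\in\mathcal F_k}S_{ji}(1-z_i),$$
*each up to an error of at most $Cm^3\delta(1+\|z\|_\infty)$, where $C$ depends only on $\Delta$.*

*(b) If iterate $k$ is clear, then $u_i^k<0$ on $\mathcal F_k$, and $u_j^k$ has the sign of $-Y_j^k$ elsewhere.*

*(c) If all iterates are clear, $z$ stays bounded, and eventually $\mathcal F_k=\emptyset$ and $Y^k>0$, then $x^k\to0$ on the block.*

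*Proof.* We prove by induction that $|u_i|\ge\epsilon/(2m^2)$ at clear iterates, together with (b). Assume this before time $k$. By Lemma 2.2(a, c, d), at each time $l<k$,
$$t_i^l=h_\sigma(t_i^{l-1})+o(1),\qquad\sigma=\operatorname{sign}u_i^l,\tag{5}$$
where the error tends to zero uniformly with $\mu_l+\mu_{l-1}$.

A negative $u_i^l$ gives $t_i^l\in[-1,0]$, and by (b) no age exceeds $m$. So a component of age $a$ at time $k$ has $t_i^{k-1}$ arbitrarily close to the interval in (4). In particular, $1-t_i^{k-1}\le2\alpha_m$ on $\mathcal F_k$, and $1-t_j^{k-1}\ge\beta_m/2$ elsewhere. Equation (2) gives
$$|Y_i|\le2\delta|x_i|+\delta,\qquad|x_j|\le8\delta|Y_j|+\delta .$$

Let $\Xi=1+\|z\|_\infty+\|x\|_\infty$, with norms taken on the block. From (3), $\|Y\|_\infty\le Cm\Xi$. Therefore $x_j=O(m\delta\Xi)$, and then $x_i=-1+z_i+O(m^2\delta\Xi)$. Since $m^2\delta\to0$, we obtain $\Xi\le3(1+\|z\|_\infty)$. Substitution in (3) proves (a).

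Next, (2) gives
$$u_i=\frac{2x_i-c_i^{k-1}}{1+t_i^{k-1}},\qquad u_j=\frac{c_j^{k-1}-2\epsilon Y_j}{1-t_j^{k-1}}.$$
This proves (b) and the lower bound on $|u|$ at time $k$.

In case (c), eventually all signs in (5) are negative, so $t_j^k\to-1$ by Lemma 2.3. Since $Y^k$ is bounded and $c^k\to0$, equation (2) yields $x_j^k\to0$. □

**Definition 3.4.** A *network* is a finite directed graph whose vertices are divided into classes $V_0,V_1,V_2$, with edges only from $V_i$ to $V_{i+1\bmod3}$. Each edge has a weight $w(g,g')\in\{2/3,2\}$, and $w=0$ on other pairs. A set $A_0\subset V_0$ evolves by
$$A_{T+1}=\Big\{g':\sum_{g\in A_T}w(g,g')>1\Big\}.$$
The block of the network has components $(g,\ell)$, $0\le\ell<m$, and matrix $S=B-B^T$, where
$$B_{(g',\ell'),(g,\ell)}=\begin{cases}2,&g'=g,\ \ell'>\ell,\\ w(g,g'),&g'\ne g,\ \ell'\le\ell,\\0,&\text{otherwise.}\end{cases}$$
The initial age of $(g,\ell)$ is $m-\ell$ if $g\in A_0$, and $0$ otherwise. The times $Tm,\dots,Tm+m-1$ form *tick* $T$.

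The constant $\Delta$ depends only on the maximum degree of the network.

**Proposition 3.5.** *Take $z=0$, and $m$ and $\mu_k$ as in Lemma 3.3. Then all iterates are clear, and $\mathcal F_{Tm+\ell}=A_T\times\{\ell\}$. If some $A_T$ is empty, then $x^k\to0$.*

*Proof.* We use induction on time. The matrix $S$ vanishes on pairs from $\mathcal F=A_T\times\{\ell\}$. For $j=(g,\ell')\notin\mathcal F$, the number $1-\sum_{i\in\mathcal F}S_{ji}$ is at most $-1/3$ if
$$g\in A_T\text{ and }\ell'>\ell,\qquad\text{or}\qquad g\in A_{T+1}\text{ and }\ell'\le\ell.\tag{6}$$
Otherwise it is at least $1/3$. By Lemma 3.3, the iterate is clear, and $u_j>0$ exactly in the cases (6).

Thus, for $g\in A_{T+1}$, component $(g,\ell')$ has $u>0$ at the $m$ consecutive times starting with $Tm+\ell'$, and it fires at the next time. Apart from those covered by the initial ages, there are no other positive signs. The last assertion is Lemma 3.3(c). □

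**Theorem 3.6.** *Fix $\lambda\in(0,4)$ and any nonnegative sequence $\mu_k\to0$. Deciding whether Algorithm 3.1 converges to the solution, for rational $M,q,x^0$, is PSPACE-hard. This holds for symmetric positive definite matrices whose condition number and number of nonzero entries per row are bounded in terms of $\lambda$ alone. In this class, for some $c>0$ and infinitely many $n$, there are convergent runs with $\|\Phi_\lambda(x^k)\|_\infty\ge1$ for all $k\le2^{cn}$.*

*Proof.* There is a fixed deterministic machine, confined to the $L$ cells of its input, whose acceptance problem is PSPACE-complete [13]. We let it run forever unless it accepts. Include the head and its state in the cell symbols, so that the next symbol of a cell depends on that cell and its neighbours.

Use one Boolean variable for each cell and each symbol that does not contain the accepting state. Its next value is a disjunction of conjunctions, and each conjunction has one variable from the cell and one from each neighbour. Until acceptance, each cell has exactly one true variable. At acceptance one cell has none, and this condition then spreads to all cells.

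The update is computed by a layered circuit of constant depth, which we take to be a multiple of three. It has $O(L)$ AND, OR and copy gates, with fan-in and fan-out at most two. Identify its output layer with its input layer. Give weight $2/3$ to the edges entering AND gates and weight $2$ to the others. We obtain a network of degree at most four in which some $A_T$ is empty exactly when the machine accepts.

Define $F$ by (3) with $z=0$; the solution is $0$. The numbers $m$ and $\epsilon$ depend only on $\lambda$. Choose a rational number in each of the $m+1$ intervals in (4), and solve (4) for $x^0$.

Apply Lemma 3.2(a) with $D=\omega I$, where $\omega$ is a large fixed integer. This makes the parameters small enough for Proposition 3.5. By Lemma 2.2(e), it also makes the residual at least $1$ whenever a component fires.

Finally, apply Lemma 3.2(b), which gives
$$\hat M=\begin{pmatrix}\epsilon(I-S^2)&S\\-S&I/\epsilon\end{pmatrix},\qquad\hat M^{-1}=\begin{pmatrix}I/\epsilon&-S\\S&\epsilon(I-S^2)\end{pmatrix}.$$
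This proves the bounds on sparsity and conditioning. The reduction takes polynomial time, and $n=O(L)$. For the last assertion, use a machine that counts in binary through its whole tape and then accepts. □

## Unbounded memory and undecidability

We first study components for which the sequence $u^k$ is given, so that (2) determines $v^k$. Their smoothing parameter is either $\mu_k=\zeta\theta^k$ or $\mu_k\equiv0$. In both cases $\zeta>0$ is a small number that is chosen last. We assume that $\lambda$ is rational.

In this section, constants $C$ do not depend on $\zeta$, on $m$ or on time. In Lemmas 4.1–4.3 and Proposition 4.4, conclusions up to a given time use the hypotheses only up to that time.

A component is *driven* by the signs $\sigma_k$ if $1\le\sigma_ku^k\le2$. By Lemma 2.2(c), its ratio $r^k=v^k/u^k$ then satisfies
$$r^{k+1}=h_{\sigma_k}(r^k)+O(\mu_k).\tag{7}$$
For fixed $u^k$ and $u^{k+1}$, the error is $O(\mu_k)$ in the $C^1$ norm, as a function of $r^k\in[-2,2]$.

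*Pattern $p$* is the periodic sequence of $p$ plus signs followed by $p$ minus signs. One period acts, up to the errors in (7), by $G_p=h_{-1}^{\circ p}\circ h_{+1}^{\circ p}$. This map sends $\mathcal I=[-1,0]$ into its interior, and $0<G_p'\le\Lambda_p^2$ on $\mathcal I$.

Fix $p_0$ with $\Lambda_{p_0}\le1/2$. For a large multiple $p_1$ of $p_0$, the maps $H_0=G_{p_0}^{\circ(p_1/p_0)}$ and $H_1=G_{p_1}$ are $1/2$-contractions of $\mathcal I$. Let $a_i$ be the fixed point of $H_i$, and put $\gamma_i=-\log H_i'(a_i)$. The quotient $\gamma_0/p_1$ does not depend on $p_1$, whereas $\gamma_1/p_1\to\infty$ by Lemma 2.3. We fix $p_1$ with $\gamma_1>\gamma_0$, and divide time into *frames* of $2p_1$ steps.

A *register* consists of two pairs of driven components. The two members of a pair have exactly the same $u^k$. In each frame the register receives one of three commands:

- *hold*: both pairs follow pattern $p_0$;
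- *up*: the first pair follows pattern $p_0$ and the second follows pattern $p_1$;
- *down*: the first pair follows pattern $p_1$ and the second follows pattern $p_0$.

Let $d_1^k$ and $d_2^k$ be the differences of the ratios within the two pairs. We assume that
$$\text{the four initial ratios lie in }(-1,0),\qquad d_1^0,d_2^0>0,\qquad\max(d_1^0,d_2^0)>1/2.\tag{8}$$
The stored number is $Z^k=\log(d_1^k/d_2^k)$. The commands are *admissible* if the maximal stretches of *up* and of *down* alternate, and the $i$-th of these stretches lasts at least $i$ frames.

**Lemma 4.1.** *There is $\rho\in(0,1)$, depending only on $\lambda,p_0,p_1$, such that $\rho\le d_i^{k+1}/d_i^k\le1/\rho$. For admissible commands, at the beginning $k$ of every frame,*
$$\big|Z^k-Z^0-(\gamma_1-\gamma_0)(N_{\rm up}-N_{\rm down})\big|\le C,$$
*where $N_{\rm up}$ and $N_{\rm down}$ count the earlier frames with these commands.*

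*Proof.* Both members of a pair evolve by the same maps (7). For small $\zeta$, their ratios lie in $\mathcal I$ at the beginning of each frame, and $\sigma_kr^k$ stays in a fixed compact subset of $(-2,1)$. The first assertion follows from the Mean Value Theorem.

For $i=0,1$, define the Lipschitz function
$$\Theta_i(r)=\sum_{j\ge0}\big(\log H_i'(H_i^{\circ j}(r))+\gamma_i\big),\qquad r\in\mathcal I.$$
It satisfies $\Theta_i(a_i)=0$ and $\log H_i'=-\gamma_i+\Theta_i-\Theta_i\circ H_i$.

Consider one pair. Let $r_f$, $d_f$ and $\bar\mu_f$ be one of its ratios, its difference and the parameter at the beginning of frame $f$. If this frame uses pattern $p_i$, then
$$\log\frac{d_{f+1}}{d_f}=-\gamma_i+\Theta_i(r_f)-\Theta_i(r_{f+1})+O(d_f+\bar\mu_f).$$
The errors have bounded sum, because $d_{f+1}\le3d_f/4$.

When we sum over $f$, the terms in $\Theta$ cancel, except for two bounded end terms and one term at each change of pattern. Suppose that the pattern changes from $p_i$ to $p_{1-i}$ after a stretch of $L$ frames. The ratio is then within $2^{-L}+C\sum\bar\mu_f$ of $a_i$, the sum being over that stretch. So the change contributes the constant $\Theta_{1-i}(a_i)$, up to an error of this order.

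These errors also have bounded sum. Indeed, each completed stretch of one pattern, except possibly the first, contains its own stretch of *up* or *down*. Finally, by alternation, the numbers of changes of each kind in the two pairs differ by at most two. Subtracting the sums for the two pairs proves the estimate. □

The differences $d_i^k$ are exponentially small. To read them we need a signal that nearly vanishes at prescribed times. If $\mu_k\equiv0$, we now set $\theta=\rho$.

**Lemma 4.2.** *There are an even integer $N$ and an $N$-periodic sequence $\tau_k$ of algebraic numbers, distinct within a period, with the following property. A component driven by pattern $N/2$, with $|r^0-\tau_0|<\zeta$, satisfies $|r^k-\tau_k|\le C\zeta\theta^k$.*

*Proof.* By Lemma 2.3, choose $N$ with $\Lambda_{N/2}^2\le\theta^N/2$. Let $\tau_0$ be the fixed point of $G_{N/2}$ in $\mathcal I$, and put $\tau_{k+1}=h_{\sigma_k}(\tau_k)$. These numbers are algebraic, since $\{\tau_0\}$ is a semialgebraic set defined over $\mathbb Q$.

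The maps $h_{\pm1}$ are injective on $[-1,1]$ and have disjoint images. Hence $\tau_k$ determines all earlier signs, and the values within a period are distinct.

By (7), the errors $e_j=|r^{jN}-\tau_0|$ obey $e_{j+1}\le\theta^Ne_j/2+C\zeta\theta^{jN}$. This gives the estimate at multiples of $N$, and then at all times. □

We call this component the *generator* and denote its coordinates by $u_*,v_*$. For a fixed $\eta_*>0$, put
$$g_j^k=\pm\eta_*(v_*^k-\tau_ju_*^k).$$
For a constant $C_0$ and small $\zeta$, the sequence $g=g_j$ satisfies
$$|g^k|\le C_0\zeta\theta^k\ \text{ if }k\equiv j\ (\mathrm{mod}\ N),\qquad 1/C_0\le|g^k|\le C_0\ \text{ otherwise.}\tag{9}$$
We choose the sign so that $g_j^{k}>0$ when $k\equiv j+1$.

The following lemma provides an amplifier.

**Lemma 4.3.** *Let $\mu_k=\zeta\theta^k$, and let $g$ satisfy (9), with $g^k>0$ for $k\equiv j+1$. Suppose that $|s^k|\le E_k\le C_0$ and $1/C_0\le E_{k+1}/E_k\le C_0$. Consider two components with*
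$$u^k=g^k+\eta s^k,\qquad\bar u^k=g^k,\qquad|v^0|,|\bar v^0|\le\zeta\le\eta E_0,$$
*and put $E'_k=\eta E_k/(\eta E_k+\sqrt{\mu_k})$. There is $C_1$, depending only on $\lambda,\theta,N,C_0$, such that for $\eta,\zeta\le1/C_1$:*

*(a) $|v^k-\bar v^k|\le C_1E'_k$ for all $k$;*

*(b) if $k\equiv j$ and $|s^k|\ge E_k/C_0$, then $\operatorname{sign}(s^k)\,(v^{k+1}-\bar v^{k+1})\ge E'_{k+1}/C_1$.*

*Proof.* Constants in this proof do not depend on $\eta$. Write $e_k=\eta E_k$ and $D_k=|v^k-\bar v^k|$. Consecutive values of $E'_k$ have bounded ratios, $e_k\le CE_k'$, and $\mu_kE_k'\le\sqrt\zeta\,e_k$. Both components stay bounded, and
$$v^{k+1}-\bar v^{k+1}=(t^k-\bar t^k)g^{k+1}+t^k\eta s^{k+1}+(c^k-\bar c^k).\tag{10}$$

If $k\not\equiv j$, then $u^k$ and $\bar u^k$ have the same sign and are bounded away from zero. Lemma 2.2(c) gives
$$D_{k+1}\le C(D_k+e_k).\tag{11}$$
If $k\equiv j$ and $k\geq1$, the same lemma, applied to (10) at time $k-1$, and (9) give
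$$D_k\le e_k+C\mu_k(D_{k-1}+e_k),\qquad|\bar v^k|\le C\mu_k.\tag{12}$$

We claim that $D_k\le2e_k$ whenever $k=0$ or $k\equiv j$. This holds for $k=0$. If it holds at such a time $k$, then Lemma 2.2(a, b) gives
$$|t^k-\bar t^k|\le\min(2,Ce_k/\sqrt{\mu_k})\le CE'_k,\qquad|c^k-\bar c^k|\le Ce_k .$$
Hence $D_{k+1}\le CE'_{k+1}$. By (11), a bound of this form persists for the fewer than $N$ steps before the next time $k'\equiv j$. Then (12) gives $D_{k'}\le(1+C\sqrt\zeta)e_{k'}\le2e_{k'}$. This proves the claim and (a).

Now let $k\equiv j$. The denominators of Definition 2.1 satisfy $W,\bar W\ge\sqrt{\mu_k}/C$, $|W-\bar W|\le Ce_k$ and $W\le C(e_k+\sqrt{\mu_k})$. Therefore
$$t^k-\bar t^k=\frac{\kappa\eta s^k}{W}+\kappa g^k\Big(\frac1W-\frac1{\bar W}\Big)=\frac{\kappa\eta s^k}{W}+O(e_k).$$
By (10), $v^{k+1}-\bar v^{k+1}=\kappa\eta s^kg^{k+1}/W+O(e_k)$. Under the hypothesis of (b), the main term has the sign of $s^k$ and modulus at least $E'_k/C$. The error is at most $C(\eta+\sqrt\zeta)E_k'$. This proves (b). □

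**Proposition 4.4.** *There is an integer $J\ge1$, depending only on $\rho$ and $\theta$, such that we can attach to a register at most $2J$ reading components and a linear form $o$ in their coordinates $v$, with these properties.*

*(a) The coordinate $u$ of each reading component is a fixed linear combination of $u_*$ and of the coordinates $v$ of the generator, the register and earlier reading components. The coefficients are algebraic and can be taken smaller than any number prescribed in advance.*

*(b) Suppose that $|v^0|<\zeta$ for the reading components. If $k$ is a multiple of $2p_1$ and of $N$, and $|Z^k|\ge2$, then $\operatorname{sign}(Z^k)\,o^{k+J}\ge1/C$.*

*Proof.* Let $s_0$ be the difference of the coordinates $v$ in the first pair, minus the difference in the second pair. Thus $s_0=u_1d_1-u_2d_2$, where $u_i$ is the common value of $u$ in pair $i$. Put $E_k^{(0)}=4\max(d_1^k,d_2^k)$. Then $|s_0^k|\le E_k^{(0)}$ and $E_k^{(0)}\ge\rho^k$. At a time $k$ as in (b), both $u_i^k$ lie in $[1,2]$, so
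$$\operatorname{sign}(Z^k)\,s_0^k\ge E_k^{(0)}/8 .$$

Suppose first that $\mu_k=\zeta\theta^k$. Choose $J$ with $\theta^{J/2}\le\rho$, and take $\eta_*$ small and rational. For $j=0,\dots,J-1$ in turn, apply Lemma 4.3 to $g_j$, $s_j$ and $E^{(j)}$, with a small rational $\eta$. Set $s_{j+1}=v-\bar v$ and $E^{(j+1)}=C_1E'$. These satisfy the hypotheses of the lemma again, with a larger $C_0$.

Since $\mu_k\le\theta^k$, induction gives
$$E_k^{(j)}\ge C^{-1}\min\big(1,\rho^k\theta^{-jk/2}\big).$$
In particular, the condition $\zeta\le\eta E_0^{(j)}$ holds for small $\zeta$, and $E_k^{(J)}\ge1/C$. Take $o=s_J$.

If $\mu_k\equiv0$, take $J=1$ and one component with $u=g_0+\eta s_0$, where $\eta$ is small. At a time $k$ as in (b), we have $|g_0^k|\le C\zeta\rho^k\le\eta|s_0^k|/2$. So $u^k$ has the sign of $Z^k$. Since $|v^k|\le|u^k|$, we get $|t^k|\ge h(-1)$. Also $u^{k+1}\ge1/C$. Thus $o=v$ has the required property. □

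It remains to program the registers. A *controller* is a network with all weights equal to $2$, whose vertices we call states. Each state carries a command for each of six registers, and a label $(i,\pm)$ with $1\le i\le6$. A state has either no successor, or two successors labelled $(i,+)$ and $(i,-)$ for the same $i$.

Each register has an integer *count*, which changes by $1$, $-1$ or $0$ in a tick, according to the command *up*, *down* or *hold*. The next state is the successor labelled $(i,+)$ if the count of register $i$ was at least $4$ at the beginning of the tick. Otherwise it is the other successor. The controller *halts* in a state without successors.

**Lemma 4.5.** *There are a controller and an initial state such that halting from the counts $(3,3+3j,3,0,0,0)$, $j\ge0$, is undecidable. In each of these runs, the stretches of up and down of every register alternate, and the $i$-th of them lasts at least $i$ ticks.*

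*Proof.* We use Minsky's theorem [14, Chapter 14]: there is a machine with two counters, with increments, decrements and zero tests, for which halting from the values $(j,0)$ is undecidable. We treat tests and changes as separate instructions.

Call three ticks a unit, and divide the registers into two banks of three. At the beginning of stage $s=1,2,\dots$, one bank, the source, holds $(s,s+n_1,s+n_2)$ units, where $n_1,n_2$ are the simulated counters. The other bank, the target, is empty. All source registers start moving down and all target registers start moving up.

In the three ticks of each unit, the controller reads the three source registers in turn. A register that begins the unit with $p\ge1$ units is read when its count is $3p$, $3p-1$ or $3p-2$. This count is at least $4$ exactly when $p\ge2$. The controller can therefore stop each source register at the moment it becomes empty.

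The corresponding target register runs for $0$, $1$ or $2$ more units. In this way the target bank receives $(s+1,s+1+n_1',s+1+n_2')$, where $n_i'-n_i\in\{-1,0,1\}$ is given by the current instruction. Moreover, $n_i=0$ exactly when its source register stops together with the first one. This determines the next instruction.

When all registers have stopped, the banks exchange roles. The procedure needs finitely many states. We obtain the classes and labels by recording in the state the position within the unit and the last reading. Each register moves in exactly one stretch during stage $s$, and this stretch lasts at least $s$ units. □

**Theorem 4.6.** *Let $\lambda\in(0,4)$, $\theta\in(0,1)$ and $\mu_0\ge0$ be rational, and let $\mu_k=\mu_0\theta^k$. There are a real number field $\mathbb K$, a symmetric positive definite $M\in\mathbb K^{n\times n}$, a vector $q\in\mathbb K^n$, and a computable sequence $\xi_0,\xi_1,\ldots\in\mathbb K^n$, such that:*

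*(a) from each $\xi_j$, Algorithm 3.1 either converges to the solution or has $\|\Phi_\lambda(x^k)\|_\infty\ge1$ for all $k$;*

*(b) the set of $j$ for which it converges to the solution is undecidable.*

*If $M$ is only required to be positive definite, the points $\xi_j$ can be taken rational.*

*Proof.* By Lemma 3.2(b), it suffices to prove the last version.

**The map.** The *memory block* consists of the generator, six registers and their reading components. We denote its coordinates by $x_{\rm a},u_{\rm a},v_{\rm a}$. It does not depend on $m$.

Let $m>J$ be a large multiple of $2p_1$ and of $N$. The *control block*, with coordinates $x_{\rm c}$, is the block of Definition 3.4 for the controller of Lemma 4.5, with two changes.

- For each edge from $s$ to $s'$, we replace $B_{(s',0),(s,J)}=2$ by $1$.
- If $s'$ has label $(i,\pm)$, we put $z_{(s',0)}=\pm o_i/m$, where $o_i$ is the form of Proposition 4.4 for register $i$. All other entries of $z$ are zero.

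For the generator and each register component, let $\sigma(s,\ell)$ be the sign that its pattern prescribes at step $\ell$ of a tick spent in state $s$. We define
$$u=-\tfrac32\sum_{s,\ell}\sigma(s,\ell)\,x_{(s,\ell)}.\tag{13}$$
The two members of a pair thus have the same $u$. The reading components are defined by Proposition 4.4. Altogether,
$$u_{\rm a}=Qv_{\rm a}+Kx_{\rm c},\qquad z=Lv_{\rm a}/m .$$
By Proposition 4.4(a) we may assume $\|Q\|_2\le1/2$. The entries of $K$ are bounded, so $\|K\|_2^2\le Cm$. Also $\|L\|_2\le C$.

Since $2x_{\rm a}=(I+Q)v_{\rm a}+Kx_{\rm c}$ can be solved for $v_{\rm a}$, these relations, $y_{\rm a}=v_{\rm a}-x_{\rm a}$ and (3) define an affine map $F$ with algebraic coefficients. We have $F(0)\ge0$, so $0$ is a solution.

**Positive definiteness.** Choose a rational $\varsigma>0$ with $\epsilon/2\le\varsigma^2\|K\|_2^2\le\epsilon$. For the linear part of $F$,
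$$\begin{aligned}x_{\rm c}^Ty_{\rm c}+\varsigma^2x_{\rm a}^Ty_{\rm a}&=\epsilon\|x_{\rm c}\|_2^2-\frac\epsilon m x_{\rm c}^TLv_{\rm a}+\frac{\varsigma^2}4\big(\|v_{\rm a}\|_2^2-\|u_{\rm a}\|_2^2\big)\\&\ge\epsilon\Big(\frac{\|x_{\rm c}\|_2^2}2-\frac Cm\|x_{\rm c}\|_2\|v_{\rm a}\|_2+\frac{\|v_{\rm a}\|_2^2}{16\|K\|_2^2}\Big).\end{aligned}$$
The last form is positive definite for large $m$.

Let $D$ equal $\omega$ on the control block and $\omega\varsigma$ on the memory block, where $\omega$ is a large integer chosen after $m$. Our problem is $DF(D^{-1}\tilde x)$, whose matrix is positive definite. By Lemma 3.2(a), we may analyze $F$ instead, with arbitrarily small parameters. If $\mu_0>0$, the memory block has $\zeta=\mu_0/(\omega\varsigma)^2$. If $\mu_0=0$, we take any sufficiently small rational $\zeta>0$.

**A bound on the feedback.** Suppose that Lemma 3.3(a) applies at time $k$, with at most one firing component. Since $|t_i|\le1$, equation (2) gives
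$$\|v_{\rm a}^k\|_2\le2\big(\|Kx_{\rm c}^k\|_2+\|c_{\rm a}^{k-1}\|_2\big)\le C(1+\|x_{\rm c}^k\|_1).\tag{14}$$
Because $m^4\delta\to0$, Lemma 3.3(a) gives $\|x_{\rm c}^k\|_1\le C(1+\|z^k\|_\infty)$. Hence $\|z^k\|_\infty\le C/m$ for large $m$.

If $(s,\ell)$ fires, it follows that $x_{\rm c}^k$ is within $C/m$ of minus the corresponding coordinate vector, in the norm $\|\cdot\|_1$. Thus (13) satisfies $1\le\sigma(s,\ell)u^k\le2$.

**Initial points.** Put $\Gamma=(\gamma_1-\gamma_0)m/(2p_1)$. For the input $j$, consider the points satisfying the following conditions.

- The control, register and generator components have $u^0\ne0$.
- The control block satisfies (4), with $A_0$ consisting of the initial state.
- Each register satisfies (8) and $|Z^0-\Gamma(\nu-7/2)|<1$, where $\nu$ is its initial count.
- The generator has $|r^0-\tau_0|<\zeta$, and the reading components have $|v^0|<\zeta$.

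For such points, (14) holds at time $0$: take $t^{-1}=r^0$, $c^{-1}=0$ for the driven components, and $t^{-1}=0$, $c^{-1}=v^0$ for the reading components.

These conditions define an open set. To see that it is nonempty, choose ratios that satisfy them, take ratio $0$ for the reading components, and solve the nonsingular system $v_i=t_i^{-1}u_i$. The feedback bound and Lemma 3.3 show that its solution is clear and has $u_i\ne0$ where required.

The conditions are strict inequalities between computable quantities. A search therefore finds a rational point in the set. We let $\xi_j$ be its image under $D$.

**The simulation.** Let $s_T$ be the state of the controller in tick $T$. We prove by induction on time that the iterates are clear and that, until the controller has halted, only $(s_T,\ell)$ fires at time $Tm+\ell$.

Assume that the firing sets are correct up to time $k=Tm+\ell$ and that the earlier iterates are clear. By the feedback bound, the generator and the registers have been driven as intended up to time $k$. Their commands are admissible by Lemma 4.5. Lemma 4.1 gives, for each register,
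$$|Z^{Tm}-\Gamma(\nu-7/2)|\le C,$$
where $\nu$ is its count at the beginning of tick $T$. Since $\Gamma\to\infty$ with $m$, we have $|Z^{Tm}|\ge2$, and $Z^{Tm}>0$ exactly when $\nu\ge4$.

Apply Lemma 3.3(a). If $\ell=J$ and $s'$ is a successor of $s_T$, then $z_{(s_T,J)}=0$ gives
$$Y^k_{(s',0)}=-z^k_{(s',0)}+O(m^3\delta).$$
By Proposition 4.4(b), this number has modulus at least $1/(Cm)\geq m^{-2}$, and it is negative exactly for $s'=s_{T+1}$.

For all other nonfiring components and all other values of $\ell$, the input $z$ changes $Y$ only by $O(1/m)$. The signs are then those of (6), with $A_T=\{s_T\}$ and with both successors in place of $A_{T+1}$. So iterate $k$ is clear.

The components of $s_{T+1}$ thus receive their $m$ consecutive positive signs, as in Proposition 3.5. Let $s'$ be the other successor. The age of $(s',0)$ is reset at step $J$. Each $(s',\ell')$ with $\ell'\ge1$ receives only $m-\ell'$ positive signs in tick $T$. All components of $s'$ receive a negative sign at the beginning of tick $T+1$, so none of them fires. This completes the induction.

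**Conclusion.** If the controller never halts, some component has $x_i^k\le-1/2$ at every time. For large $\omega$, Lemma 2.2(e) shows that the scaled residual is always at least $1$.

If it halts, no component fires after its last tick, and $Y^k=\mathbf 1+O(1/m)$ from then on. Lemma 3.3(c) gives $x_{\rm c}^k\to0$, and the first inequality in (14) gives $x_{\rm a}^k\to0$. This proves (a), and (b) follows from Lemma 4.5. □

**Corollary 4.7.** *For the problem of Theorem 4.6, no computable function of the encoding length of $x^0$ bounds the number of iterations that a convergent run needs to reach $\|\Phi_\lambda\|_\infty<1$.*

*Proof.* The residual is at least $1$ as long as the controller runs. Such a function would give a computable bound on the halting time in Lemma 4.5. □

## Concluding remarks

For rational $\lambda$ and rational geometric smoothing sequences, we have shown that the domain of convergence of Algorithm 3.1 can be undecidable on a fixed strictly convex quadratic problem with algebraic data. The same is true of the undamped generalized Newton method. Consequently, any decidable sufficient condition for convergence must miss some convergent runs. Changing $\lambda$ within $(0,4)$ or changing the geometric ratio does not remove this obstruction, although it is absent for the minimum function without smoothing.

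Our results do not apply to versions with a line search, such as [4, 5]. We report no numerical experiments, because the problem of Theorem 4.6 is very large and its memory relies on exact cancellations. The numbers $\tau_j$ are the only source of irrational coefficients. We do not know whether convergence is undecidable when all data are rational; in that case Theorem 3.6 gives PSPACE-hardness.
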